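\documentclass[10pt]{article}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{Causal e-prediction with more strata than observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  This note asks how many values an observed confounder can take
  before valid e-prediction for an intervention falls short of the oracle.
  With $N$ IID observations and a uniformly distributed confounder taking $d$ values,
  the best asymptotic accuracy is a step function of $d$,
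  with steps at $N^{m/(m-1)}$, $m=2,3,\dots$,
  and heights given by a moment problem.
  The threshold for matching the oracle
  is one of $N^2,N^{4/3},N^{5/4},\dots$, or else $N^{1+o(1)}$.
  It is never $N^{3/2}$, and it is $N^2$ only in the absence of confounding.
  If validity is also required when treatments are chosen by an unknown strategy,
  the heights have a closed form and the threshold is always $N^{1+o(1)}$.
\end{abstract}

\section{Introduction}

Suppose we would like to predict a label $Y$ after setting a treatment $X$ to $x$,
using $N$ observations of $X$, $Y$, and a confounder $Z$.
Vovk and Wang \cite{VW:e} construct an e-predictor for this problem
that is valid for all $N$ and all positive probability measures.
They remark that it is close to the oracle e-predictor
when $N$ is large and the number $d$ of values of $Z$, or \emph{strata}, is small.
But an adjustment set for the back-door criterion \cite[Theorem 3.3.2]{Pearl}
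can easily have $d>N$,
and then their e-predictor is vacuous,
as are the confidence intervals in their later paper \cite[Theorem~1]{VW:ci}.

Our question is how small $d$ really has to be,
and what the best valid e-predictor achieves when $d$ is larger.
Minimax theory does not answer it.
For propensity scores known to be bounded away from 0 and 1,
uniformly consistent estimation of causal effects
requires $d=o(N\log N)$ \cite[Theorem~2]{Zeng},
and this condition is sufficient \cite[Sect.~6.2]{Tan};
it can be relaxed to $d=o(N^2)$
if the effect is assumed to be homogeneous \cite[Sect.~4]{Zeng}.
An e-predictor may assume none of this,
since it has to be valid everywhere.
On the other hand, it only needs to be efficient for the data source at hand.
It can therefore profit from favourable structure,
as far as that structure can be verified from the data.

In Sect.~\ref{sec:IID} we find the best attainable limit for IID data,
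for each polynomial rate of growth of $d$.
In Sect.~\ref{sec:order} we determine the possible thresholds for matching the oracle.
In Sect.~\ref{sec:strategy} we allow $X$ to be chosen by a strategy;
this is free for the e-predictor of \cite[Sect.~3]{VW:e}
when the strategy ignores past labels,
but for large $d$ it has a price, which we compute.
The closest earlier results are the bounds of Lee and Weidner \cite{LW},
and our main tools come from distribution testing \cite{RRSS,Valiant,AOST};
see Appendix~\ref{app:connections}.

We write $[n]$ for $\{1,\dots,n\}$ and $(n)_j$ for $n(n-1)\cdots(n-j+1)$.

\section{IID observations}
\label{sec:IID}

The domains $\mathbf{X}$ and $\mathbf{Y}$ of $X$ and $Y$ are fixed finite sets
with at least two elements each,
the domain of $Z$ is $[d]$, and $x\in\mathbf{X}$ is fixed.
Put $\mathbf{A}:=\mathbf{X}\times\mathbf{Y}$, $k:=|\mathbf{A}|$, and $A:=(X,Y)$.
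We observe an IID sample $(A_n,Z_n)$, $n\in[N]$,
from a positive probability measure $P$ on $\mathbf{A}\times[d]$.
After the intervention, a label $y$ has probability
\begin{equation}\label{eq:p}
  p_y=p_y(P)
  :=
  \sum_{z\in[d]}
  P(Z=z)P(Y=y\mid X=x,Z=z).
\end{equation}
An \emph{estimate} $F_y$ is a function of the sample with values in $(0,\infty)$.
It is \emph{valid} if
\begin{equation}\label{eq:valid}
  \E\frac{p_y}{F_y}\le1
\end{equation}
for every positive $P$.
Validity for all $y$ is equivalent to $Q(\{Y_{N+1}\})/F_{Y_{N+1}}$
being an e-variable for every probability measure $Q$ on $\mathbf{Y}$,
where $Y_{N+1}$ is drawn independently from \eqref{eq:p}
(argue as in \cite[Corollary~2]{VW:e}, and use point masses $Q$ for the converse).
The oracle uses $F_y=p_y$.
The estimate in \cite[(2)]{VW:e} is a sum of $d$ terms, each at least $1/(N+1)$,
and so for $d>N$ it is no better than the constant 1.

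We describe strata by vectors $u$ in the cone $C:=[0,\infty)^{\mathbf{A}}$.
Set
\[
  |u|:=\sum_{a\in\mathbf{A}}u_a,
  \quad
  u_x:=\sum_{y\in\mathbf{Y}}u_{x,y},
  \quad
  \pi:=\frac{u_x}{|u|},
  \quad
  q_y:=\frac{u_{x,y}}{u_x},
  \quad
  f_y(u):=|u|\,q_y,
\]
with the cautious convention $q_y:=1$ when $u_x=0$.
Then $f_y$ is upper semicontinuous and $0\le f_y\le|u|$.
The \emph{type} of stratum $z$ is the vector $u$ with $u_a=d\,P(A=a,Z=z)$;
its $\pi$ is the propensity score $P(X=x\mid Z=z)$,
and its $q_y$ is $P(Y=y\mid X=x,Z=z)$.
If $\nu_P$ is the empirical distribution of the $d$ types,
then $p_y=\int f_y\dd\nu_P$.

To measure efficiency, we let $N\to\infty$ and $d=d_N\to\infty$
while the distribution of types stabilizes.
A \emph{profile} is a probability measure $\nu$ on $(0,\infty)^{\mathbf{A}}$
with bounded support and $\int|u|\dd\nu=1$.
It is \emph{balanced} if $|u|=1$ a.s.,
which corresponds to a uniformly distributed $Z$.
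It is \emph{generic} if no non-zero polynomial vanishes $\nu$-a.s.,
as when $\nu$ has a density.
Under $\P_\nu$ we draw $U^1,\dots,U^d$ independently from $\nu$, set
\begin{equation}\label{eq:random}
  P(A=a,Z=z):=\frac{U^z_a}{|U^1|+\dots+|U^d|},
\end{equation}
and sample from $P$.
(Thus the names of the strata carry no information.)
In $\P_\nu$-probability,
the moments of $\nu_P$ converge to those of $\nu$,
and $p_y$ converges to $p_y(\nu):=\int f_y\dd\nu>0$.

A sequence of estimates $F_y$ \emph{attains} $c$
if $\P_\nu(F_y\le c+\eta)\to1$ for all $\eta>0$.
We say that \emph{the oracle is attainable}
if, for each $y$, some sequence of valid estimates attains $p_y(\nu)$.
In view of \eqref{eq:valid}, this means that $F_y/p_y\to1$ in probability.
Profiles play no role in the definition of validity,
which is required for each $N$ and each positive $P$.

For a probability measure $\mu$ on $C$, write $\mu\sim_m\nu$
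if $\mu$ and $\nu$ have the same moments of all degrees up to $m$.
The attainable limits will be
\begin{equation}\label{eq:B}
  B_{m,y}
  :=
  \sup_{\mu\sim_m\nu}\int f_y\dd\mu.
\end{equation}
Clearly, $B_{1,y}\ge B_{2,y}\ge\dots\ge p_y(\nu)$.
The first of these numbers is
\begin{equation}\label{eq:Manski}
  B_{1,y}
  =
  \int\left(|u|-u_x+u_{x,y}\right)\dd\nu
  >
  p_y(\nu).
\end{equation}
Indeed, the linear integrand exceeds $f_y$ by $(|u|-u_x)(1-q_y)$,
which is nonnegative on $C$, positive $\nu$-a.s.,
and zero at the standard basis vectors $e_a$;
and these vectors carry a measure $\mu\sim_1\nu$.
So $B_{1,y}$ is the limit of $P(X\ne x)+P(X=x,Y=y)$,
which is Manski's \cite{Manski} bound for a hidden confounder.

Our estimates are based on repeated visits to a stratum.
For $\mathbf{a}=(a_1,\dots,a_j)\in\mathbf{A}^j$, put
$M_{\mathbf{a}}(P):=\int u_{a_1}\cdots u_{a_j}\dd\nu_P$,
$M_j(P):=\int|u|^j\dd\nu_P$, and
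\[
  \hat M_{\mathbf{a}}
  :=
  \frac{d^{j-1}}{(N)_j}
  \sum_{(n_1,\dots,n_j)}
  1_{\{Z_{n_1}=\dots=Z_{n_j},\;A_{n_1}=a_1,\dots,A_{n_j}=a_j\}},
\]
the sum being over the $j$-tuples of distinct elements of $[N]$.
For $m\ge1$, set
\[
  L_m:=\frac{N}{d^{1-1/m}},
  \qquad
  \epsilon:=m\left(\frac{4}{L_m}\right)^{1/3}.
\]
If $\epsilon>1$, let $F^{(m)}_y:=1$.
Otherwise (in which case $N\ge L_m\ge4m^3$), let
\begin{equation}\label{eq:F}
  F^{(m)}_y
  :=
  \epsilon+\sup_{P':D(P')\le\epsilon}p_y(P'),
  \qquad
  D(P')
  :=
  \sum_{j=1}^m\sum_{\mathbf{a}\in\mathbf{A}^j}
  \left(\frac{\hat M_{\mathbf{a}}-M_{\mathbf{a}}(P')}{M_j(P')}\right)^2,
\end{equation}
where $P'$ ranges over the positive probability measures on $\mathbf{A}\times[d]$
and $\sup\emptyset:=0$.

\begin{lemma}\label{lem:valid}
  The estimate $F^{(m)}_y$ is valid for all $m$, $N$, and $d$.
\end{lemma}

This lemma and all our theorems are proved in Appendix~\ref{app:proofs}.
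Notice that $L_1=N$ and that, for $m\ge2$,
the condition $L_m\to\infty$ means $d=o(N^{m/(m-1)})$.
It holds for all $m$ if and only if $d\le N^{1+o(1)}$.

\begin{theorem}\label{thm:steps}
  Let $\nu$ be a profile, $y\in\mathbf{Y}$, and $m\ge1$.
  \begin{enumerate}
  \item[(a)]
    If $L_{m+1}=O(1)$, no sequence of valid estimates attains any $c<B_{m,y}$.
  \item[(b)]
    If $L_m\to\infty$ and $\nu$ is balanced or generic,
    $F^{(m)}_y$ attains $B_{m,y}$.
  \item[(c)]
    If $d\le N^{1+o(1)}$ and $m_N\to\infty$ so slowly that the corresponding $\epsilon$ tends to $0$,
    then $F^{(m_N)}_y$ attains $p_y(\nu)$.
  \end{enumerate}
\end{theorem}

Thus, for a balanced or generic profile and $d\asymp N^\gamma$ with $\gamma>1$,
the least attainable value is exactly $B_{m,y}$,
where $m=\lceil1/(\gamma-1)\rceil$.
The lower bound applies even to estimates designed for the given $\nu$,
whereas \eqref{eq:F} does not depend on $\nu$.
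For $\gamma\ge2$ we get \eqref{eq:Manski},
as if the confounder had not been observed.

The \emph{order} of $\nu$ is the least $m$ such that $B_{m,y}=p_y(\nu)$ for all $y$,
and $\infty$ if there is no such $m$.
By \eqref{eq:Manski}, it is at least 2.

\begin{corollary}\label{cor:oracle}
  For a profile of infinite order,
  the oracle is attainable if and only if $d\le N^{1+o(1)}$.
  For a profile of finite order $m$,
  the condition $d=o(N^{m/(m-1)})$ is necessary for the oracle to be attainable,
  and it is sufficient if the profile is balanced.
\end{corollary}

\begin{proof}
  Sufficiency follows from parts (b) and (c) of Theorem~\ref{thm:steps}.
  If an integer $j\ge2$ does not exceed the order and $L_j\not\to\infty$,
  choose $y$ with $B_{j-1,y}>p_y(\nu)$
  and apply part (a) along a subsequence on which $L_j$ is bounded.
\end{proof}

\section{The possible thresholds}
\label{sec:order}

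Corollary~\ref{cor:oracle} turns our question into an algebraic one.
We now regard $\pi$, $u_x$, and $q:=(q_y)_{y\in\mathbf{Y}}$
as random elements under $\nu$.

\begin{theorem}\label{thm:order}
  \begin{enumerate}
  \item[(a)]
    No profile has order $3$.
    If a profile has order $2$,
    at least one of $\pi$, $u_x$, and $q$ is a.s.\ constant.
  \item[(b)]
    The order is at most $2r$ if the profile is balanced and $\pi$ takes $r$ values.
    It is at most $4$ if the support is affinely independent.
    It is infinite if the profile is generic.
  \item[(c)]
    Each of $2,4,5,6,\dots,\infty$ is the order of a balanced profile,
    for suitable $\mathbf{X}$ and $\mathbf{Y}$.
  \end{enumerate}
\end{theorem}

Let us spell this out for a uniformly distributed $Z$, when $u_x=\pi$.
If the treatment happens to be randomized with a constant propensity score,
the oracle is attainable exactly when $d=o(N^2)$,
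although the predictor is not told about the randomization.
If $Z$ affects both the propensity score and the response to $x$,
the oracle is unattainable unless $d=o(N^{4/3})$.
This barrier is exact when, e.g., there are just two types of strata.

Upper bounds on \eqref{eq:B} are easy to obtain for balanced $\nu$ and $m\ge2$.
Let $S$ be a polynomial of degree at most $m$ with $S(0)=1$ and $S\ge0$ on $[0,1]$.
Then, as in \cite{LW},
\begin{equation}\label{eq:S}
  B_{m,y}
  \le
  p_y(\nu)+\int(1-q_y)S(\pi)\dd\nu.
\end{equation}
Indeed, each $\mu\sim_m\nu$ satisfies $\int(|u|-1)^2\dd\mu=0$.
On the simplex $|u|=1$, the function $f_y$ is dominated by
\[
  q_y+(1-q_y)S(\pi)
  =
  1-(\pi-u_{x,y})\frac{1-S(\pi)}{\pi},
\]
which is a polynomial in $u$ of degree at most $m$.
Taking $S(\pi):=(1-\pi)^2$ gives $B_{2,y}<B_{1,y}$.
Hence, for every balanced profile,
a value below Manski's bound is attainable if and only if $d=o(N^2)$.

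\begin{example}\label{ex:uniform}
  Let $\mathbf{X}=\{x,x'\}$, $u_{x,y}=\pi q_y$, and $u_{x',y}=(1-\pi)q'_y$,
  where $q$ and $q'$ are fixed positive probability vectors
  and $\pi$ is uniform on $(0,1)$.
  Then $p_y(\nu)=q_y$ and
  \begin{equation}\label{eq:uniform}
    B_{m,y}
    =
    q_y+\frac{1-q_y}{\lfloor(m+2)^2/4\rfloor}.
  \end{equation}
  For $m=1$ this is \eqref{eq:Manski}.
  For $m\ge2$ we use two quadrature rules on $[0,1]$
  with $n$ nodes and positive weights \cite[25.4.31--32]{AS}.
  Radau's rule is exact in degree $m=2n-2$;
  it has $n-1$ interior nodes and the node 0, whose weight is $1/n^2$.
  Lobatto's rule is exact in degree $m=2n-3$;
  it has $n-2$ interior nodes and the nodes 0 and 1, each of weight $1/(n(n-1))$.
  Replacing the distribution of $\pi$ by the appropriate rule
  gives ``$\ge$'' in \eqref{eq:uniform}.
  For ``$\le$'', use \eqref{eq:S} with the product of $(1-\pi/\pi_i)^2$
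  over the interior nodes $\pi_i$ as $S$,
  including a further factor $1-\pi$ in Lobatto's case.
  The integral of this $S$ is the weight of the node 0.
\end{example}

\begin{remark}
  The barrier $N^{4/3}$ concerns all labels together,
  and a single label $y$ of special importance can be easier.
  Suppose a balanced $\nu$ has two atoms, with propensity scores $\pi_1<\pi_2$,
  and $q_y$ is larger at the second.
  Each $\mu\sim_3\nu$ is concentrated on the line through the atoms.
  On the part of this line in $C$ we have
  $\pi>0$ and $f_y=\beta_0-\beta_1/\pi$ with $\beta_1>0$.
  For $S(\pi):=(1-\pi/\pi_1)^2(1-\pi/\pi_2)^2$,
  the cubic $\beta_0-\beta_1(1-S(\pi))/\pi$ dominates $f_y$ there
  and agrees with it at the atoms.
  So $B_{3,y}=p_y(\nu)$, and $d=o(N^{3/2})$ suffices for this label.
\end{remark}

\section{A strategy in place of the mechanism for $X$}
\label{sec:strategy}

Following \cite[Sect.~3]{VW:e}, we now keep the positive mechanisms for $Z$ and $Y$
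but let $X_n$ be chosen by an unknown, possibly randomized, strategy.
At step $n$, $Z_n$ is drawn independently of the past,
the strategy chooses $X_n$,
and $Y_n$ is drawn from $P(Y=\cdot\mid X=X_n,Z=Z_n)$.
A \emph{$Y$-oblivious} strategy sees $Z_n$ and all $(X_i,Z_i)$, $i<n$;
a general strategy also sees $Y_i$, $i<n$.
We call an estimate \emph{obliviously valid}
if \eqref{eq:valid} holds for all mechanisms and all $Y$-oblivious strategies,
and \emph{strongly valid} if it holds for all mechanisms and all strategies.

Efficiency is still measured under $\P_\nu$.
In other words, we ask what protection against strategies costs
when the data are in fact IID.
The role of \eqref{eq:B} passes to
\[
  \tilde B_{m,y}
  :=
  p_y(\nu)+\int(1-q_y)(1-\pi)^m\dd\nu.
\]

\begin{theorem}\label{thm:strategy}
  Let $\nu$ be a balanced profile, $y\in\mathbf{Y}$, and $m\ge1$.
  \begin{enumerate}
  \item[(a)]
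    If $L_{m+1}=O(1)$,
    no sequence of obliviously valid estimates attains any $c<\tilde B_{m,y}$.
  \item[(b)]
    If $L_m\to\infty$,
    some sequence of strongly valid estimates, not depending on $\nu$,
    attains $\tilde B_{m,y}$.
  \item[(c)]
    Under either notion of validity,
    the oracle is attainable if and only if $d\le N^{1+o(1)}$.
  \end{enumerate}
\end{theorem}

The reason for the loss is that a strategy can withhold $x$ from a stratum
during its first $m$ visits in a way that looks like chance.
For data with a constant propensity score,
the threshold falls from $N^2$ to $N^{1+o(1)}$.
Letting the strategy see the labels causes no further loss in the limit.
Table~\ref{tab:steps} compares the two settings in Example~\ref{ex:uniform}.

\begin{table}
  \centering
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{l|ccccc}
    $\gamma$ & $[\frac65,\frac54)$ & $[\frac54,\frac43)$ & $[\frac43,\frac32)$
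      & $[\frac32,2)$ & $[2,\infty)$\\
    \hline
    validity for IID data & $1/12$ & $1/9$ & $1/6$ & $1/4$ & $1/2$\\
    oblivious or strong validity & $1/6$ & $1/5$ & $1/4$ & $1/3$ & $1/2$
  \end{tabular}
  \caption{The least attainable value of $(F_y-q_y)/(1-q_y)$
    in Example~\ref{ex:uniform} for $d\asymp N^\gamma$}
  \label{tab:steps}
\end{table}

\section{Conclusion}

Valid causal e-prediction remains possible well beyond $d=N$,
and we have found its exact limits for balanced profiles
and, in the IID setting, for generic ones.
Several questions remain.

We do not know the least attainable value
for all profiles that are neither balanced nor generic.
When $m\ge2$, $L_m\to\infty$, and $L_{m+1}=O(1)$,
our proofs only place it between $B_{m,y}$ and $B_{m-1,y}$.

At the critical scale $d\asymp N^{m/(m-1)}$,
the number of strata visited $m$ times is bounded in probability.
They cannot improve a limit that has to hold with probability tending to 1,
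but they may improve the expectation of $\log F_y$.
What is the optimal value of this expectation?

Finally, \eqref{eq:F} was designed to have the right limit.
Its margin $\epsilon$ is wasteful,
and we have not considered how to compute it efficiently.
A practical estimate with the same limits would be useful.

\appendix
\section{Connections with other work}
\label{app:connections}

\subsection{Bounds on causal effects}

Lee and Weidner \cite{LW} bound treatment effects without assuming overlap
by pooling a few observations from the same stratum.
Their bounds involve polynomials in the propensity score,
built around a reference propensity score supplied by the user,
and their confidence intervals are asymptotic.
The idea of \eqref{eq:S} is theirs.
Theorem~\ref{thm:steps} adds finite-sample validity
and optimality among all valid procedures,
in a regime where most observations are alone in their strata.

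Bounds of the form $\tilde B_{m,y}$, which assign the worst label
to units untreated in all of $m$ periods,
are known for panel data \cite{CFHN}.
Theorem~\ref{thm:strategy} identifies them as the exact limits for valid e-prediction
when strata are visited at random and their probabilities are unknown.
A threshold at $N^2$ values of a covariate
appears in distribution-free regression \cite{LB}.

\subsection{Collisions and moments}

Collision statistics are known to estimate $\sum_zP(Z=z)^m$
with small relative error when $L_m$ is large \cite{AOST};
Lemma~\ref{lem:variance} is a version of this fact.
Lower bounds by Poissonization and moment matching
are also standard \cite{RRSS,Valiant} and are used for causal effects in \cite{Zeng}.
Vandermeulen and Scott \cite{VS} show that groups of $2r$ observations
determine a mixture with $r$ components,
and that groups of 4 suffice for linearly independent components.
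For balanced profiles,
the second statement of Theorem~\ref{thm:order}(b) is a consequence of their result.
Theorem~\ref{thm:order}(a) goes in the opposite direction
and concerns only the functionals \eqref{eq:p} of the mixture.

\section{Proofs}
\label{app:proofs}

\subsection{Validity}

\begin{lemma}\label{lem:variance}
  For any finite set $\mathbf{A}$,
  any probability measure $P$ on $\mathbf{A}\times[d]$,
  and any $j\le m$ with $L_m\ge m^2$,
  \[
    \sum_{\mathbf{a}\in\mathbf{A}^j}
    \E\bigl(\hat M_{\mathbf{a}}-M_{\mathbf{a}}(P)\bigr)^2
    \le
    \frac{2m^2}{L_m}M_j(P)^2.
  \]
\end{lemma}

\begin{proof}
  Clearly, $\E\hat M_{\mathbf{a}}=M_{\mathbf{a}}(P)$.
  Put $w_z:=P(Z=z)$ and $s:=(\sum_zw_z^j)^{1/j}$.
  By Jensen's inequality, $M_j(P)=d^{j-1}s^j\ge1$,
  and so $Ns\ge L_j\ge L_m$.
  Consider two tuples in the definition of $\hat M_{\mathbf{a}}$
  that have $i$ elements in common.
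  If $i=0$, their indicators are independent.
  If $i\ge1$, the sum over $\mathbf{a}$ of the covariances of their indicators
  is at most the probability that all $2j-i$ observations lie in one stratum,
  which is $\sum_zw_z^{2j-i}\le s^{2j-i}$.
  The fraction of such pairs of tuples is at most $\binom ji(j/N)^i$.
  Therefore, the sum of the variances is at most
  \[
    d^{2j-2}s^{2j}\sum_{i=1}^j\binom ji\left(\frac{j}{Ns}\right)^i
    \le
    M_j(P)^2\left(e^{m^2/L_m}-1\right)
    \le
    \frac{2m^2}{L_m}M_j(P)^2.
    \qedhere
  \]
\end{proof}

If $\epsilon\in(0,1]$ and a statistic $G\ge0$ satisfies $\P(G<p_y)\le\epsilon^2/2$, then
\begin{equation}\label{eq:convert}
  \E\frac{p_y}{G+\epsilon}
  \le
  \frac{p_y}{p_y+\epsilon}+\frac{\epsilon^2}{2}\,\frac{p_y}{\epsilon}
  \le
  \frac{1}{1+\epsilon}+\frac{\epsilon}{2}
  \le
  1.
\end{equation}
(A similar passage from confidence limits to prediction is made in \cite[Sect.~7]{VW:ci}.)

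\begin{proof}[Proof of Lemma~\ref{lem:valid}]
  We may assume $\epsilon\le1$.
  Lemma~\ref{lem:variance} gives $\E D(P)\le2m^3/L_m=\epsilon^3/2$, whence
  \begin{equation}\label{eq:cover}
    \P(D(P)>\epsilon)\le\epsilon^2/2.
  \end{equation}
  So \eqref{eq:convert} applies to the supremum in \eqref{eq:F}.
\end{proof}

\subsection{The moment problem}

Let $H$ be the affine hull of the support of a profile $\nu$.
The squared distance to $H$ is a quadratic polynomial,
and so each $\mu\sim_2\nu$ is concentrated on $H\cap C$.
Let us call $\nu$ \emph{$m$-interior}
if zero is the only polynomial on $H$ of degree at most $m$
that is nonnegative on $H\cap C$ and has $\nu$-integral 0.
A generic profile has $H=\mathbb{R}^{\mathbf{A}}$ and is $m$-interior for all $m$.

\begin{lemma}\label{lem:dual}
  Let $m\ge2$ and let $\nu$ be $m$-interior.
  For each $y$ there is a polynomial $g_y$ on $H$ of degree at most $m$
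  such that $g_y\ge f_y$ on $H\cap C$ and $\int g_y\dd\nu=B_{m,y}$.
  If the order of $\nu$ is at most $m$, then $g_y=f_y$ on $H\cap C$.
\end{lemma}

\begin{proof}
  Let $V$ be the space of polynomials on $H$ of degree at most $m$.
  The functionals $\ell_\mu:h\in V\mapsto\int h\dd\mu$,
  where $\mu$ is a probability measure on $H\cap C$ with finite $m$th moments,
  form a convex subset $K$ of the hyperplane $\{\ell:\ell(1)=1\}$.
  The point $\ell_\nu$ is interior to $K$ in this hyperplane;
  otherwise, a supporting hyperplane would give a non-zero $h\in V$
  with $\ell_\nu(h)=0$ and $\ell(h)\ge0$ for all $\ell\in K$.
  The function
  $\Phi(\ell):=\sup\{\int f_y\dd\mu:\ell_\mu=\ell\}$
  is finite and concave on $K$,
  and so it has a supergradient at $\ell_\nu$.
  That is, there is $g_y\in V$ with $\ell(g_y)\ge\Phi(\ell)$ on $K$
  and $\ell_\nu(g_y)=\Phi(\ell_\nu)=B_{m,y}$.
  Point masses $\mu$ give $g_y\ge f_y$.

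  On $H\cap C$ we have $\sum_yg_y\ge\sum_yf_y\ge|u|$.
  If the order is at most $m$, the polynomial $\sum_yg_y-|u|$
  has $\nu$-integral $\sum_yp_y(\nu)-1=0$ and so is zero.
  This forces $g_y=f_y$ for all $y$.
\end{proof}

\begin{lemma}\label{lem:continuity}
  Let $\nu$ be a profile and $\mu_1,\mu_2,\dots$ be probability measures on $C$
  whose moments of degrees up to $m$ converge to those of $\nu$.
  Put $b:=\limsup_i\int f_y\dd\mu_i$.
  If $\nu$ is balanced or generic, then $b\le B_{m,y}$.
  For any $\nu$ and $m\ge2$, we have $b\le B_{m-1,y}$.
  Besides, $B_{m,y}\to p_y(\nu)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
  For $m=1$, integrate the linear majorant of $f_y$ in \eqref{eq:Manski}.
  For $m\ge2$ and generic $\nu$, integrate the majorant $g_y$ of Lemma~\ref{lem:dual}.

  Now let $m\ge2$ and let $\nu$ be arbitrary.
  Passing to a subsequence, we may assume that $\int f_y\dd\mu_i\to b$
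  and that $\mu_i$ converge weakly to a probability measure $\mu$.
  Since $|u|^{m-1}$ is uniformly integrable, $\mu\sim_{m-1}\nu$.
  Since $f_y\le|u|$ is upper semicontinuous and uniformly integrable,
  $b\le\int f_y\dd\mu\le B_{m-1,y}$.
  If $\nu$ is balanced, then $\int(|u|-1)^2\dd\mu_i\to0$, and so $|u|=1$ $\mu$-a.s.
  Hence $\int|u|^m\dd\mu_i\to1=\int|u|^m\dd\mu$,
  which makes $|u|^m$ uniformly integrable.
  Then $\mu\sim_m\nu$ and $b\le B_{m,y}$.

  For the last statement, choose $\mu_m\sim_m\nu$
  with $\int f_y\dd\mu_m\ge B_{m,y}-1/m$.
  Having bounded support, $\nu$ is determined by its moments,
  and so $\mu_m\to\nu$ weakly.
  As above, $\limsup_m\int f_y\dd\mu_m\le\int f_y\dd\nu$.
\end{proof}

\subsection{The theorems}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
  (a)
  First we notice that \eqref{eq:valid} extends to all $P$, positive or not,
  with $p_y(P):=\int f_y\dd\nu_P$.
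  Indeed, let $P_\delta$ be proportional to
  $P(A=a,Z=z)+\delta1_{\{a=(x,y)\}}+\delta^2$.
  Then $p_y(P_\delta)\to p_y(P)$ as $\delta\downarrow0$,
  while $\E(1/F_y)$ is a polynomial in the underlying probabilities.

  Suppose valid estimates $F_y$ attain $c$, and let $\mu\sim_m\nu$.
  We need to show $\int f_y\dd\mu\le c$.
  By Richter's theorem \cite{Richter},
  the integrals of finitely many integrable functions
  with respect to a probability measure
  are reproduced by a finitely supported probability measure.
  So we may assume that $|u|\le R$ on the supports of both $\mu$ and $\nu$, for some $R\ge1$.
  Define $\P_\mu$ by \eqref{eq:random} with $U^z$ drawn from $\mu$
  (choosing $P$ arbitrarily if all $U^z$ are zero).

  Put $t:=2N/d$.
  Then $dt^{m+1}=(2L_{m+1})^{m+1}=O(1)$, so that $t\to0$; assume $t\le1$.
  Extend the sample to an infinite IID sequence from $P$.
  Given the $U^z$, let $T$ be an independent Poisson variable with mean $t\sum_z|U^z|$.
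  Unconditionally, $T$ has mean $2N$ and variance $O(N)$, and so $\P_\mu(T<N)\to0$.
  For each stratum, consider the vector $\kappa=(\kappa_a)_{a\in\mathbf{A}}$
  counting its observations among the first $T$.
  Under $\P_\mu$ these $d$ vectors are IID with probabilities
  \[
    \rho_\mu(\kappa)
    =
    \frac{t^{|\kappa|}}{\kappa!}\int e^{-t|u|}u^\kappa\dd\mu
  \]
  in multi-index notation, and similarly under $\P_\nu$.
  Given the counts, the order of the first $T$ observations
  is uniformly random under both measures.

  If $|\kappa|\le m$, expand $e^{-t|u|}$ up to degree $m-|\kappa|$;
  the polynomial parts of $\rho_\mu$ and $\rho_\nu$ coincide.
  If $|\kappa|>m$, use $e^{-t|u|}\le1$.
  In both cases,
  \[
    |\rho_\mu(\kappa)-\rho_\nu(\kappa)|
    \le
    2(Rt)^{\max(|\kappa|,m+1)}/\kappa!.
  \]
  Choose $\theta>0$ with $\nu(\min_au_a\ge\theta)\ge1/2$.
  Then $\rho_\nu(\kappa)\ge\frac12e^{-R}(\theta t)^{|\kappa|}/\kappa!$.
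  Since $\sum_{|\kappa|=j}1/\kappa!=k^j/j!$,
  \[
    \chi^2
    :=
    \sum_\kappa\frac{(\rho_\mu(\kappa)-\rho_\nu(\kappa))^2}{\rho_\nu(\kappa)}
    \le
    8e^R\sum_{j=0}^\infty\frac{k^j}{j!}\,
    \frac{(Rt)^{2\max(j,m+1)}}{(\theta t)^j}
    =
    O(t^{m+1}).
  \]
  The likelihood ratio for the first $T$ observations
  therefore has second moment $(1+\chi^2)^d=O(1)$ under $\P_\nu$.
  If an event $E$ is determined by the first $N$ observations,
  then $E\cap\{T\ge N\}$ is determined by the first $T$,
  and the Cauchy--Schwarz inequality gives
  \[
    \P_\mu(E)\le\P_\mu(T<N)+O(1)\sqrt{\P_\nu(E)}.
  \]
  Hence $\P_\mu(F_y\le c+\eta)\to1$ for each $\eta>0$.
  Also, $p_y=\sum_zf_y(U^z)/\sum_z|U^z|$ converges to $\int f_y\dd\mu$ in $\P_\mu$-probability.
  Averaging \eqref{eq:valid} over $P$ and letting $N\to\infty$,
  we obtain $\int f_y\dd\mu\le c+\eta$.

  (b)
  Now $\epsilon\to0$, and by \eqref{eq:cover}
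  we have $D(P)\le\epsilon$ with probability tending to 1.
  On this event, each $P'$ with $D(P')\le\epsilon$ satisfies
  \[
    |M_{\mathbf{a}}(P')-M_{\mathbf{a}}(P)|
    \le
    \sqrt\epsilon\left(M_j(P')+M_j(P)\right),
    \qquad
    \mathbf{a}\in\mathbf{A}^j,\quad j\le m.
  \]
  Summing over $\mathbf{a}$ gives $M_j(P')\le3M_j(P)$ once $k^j\sqrt\epsilon\le1/2$,
  and then the right-hand side is at most $4\sqrt\epsilon M_j(P)$.
  So the moments of $\nu_{P'}$ of degrees up to $m$
  converge in probability to those of $\nu$, uniformly over these $P'$.
  It remains to apply Lemma~\ref{lem:continuity}.

  (c)
  For each fixed $m\ge2$, the argument in (b) applies to $F^{(m_N)}_y$
  and the degrees $j\le m$.
  By Lemma~\ref{lem:continuity}, $F^{(m_N)}_y$ attains $B_{m-1,y}$,
  and these numbers tend to $p_y(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
  (a)
  We claim that every profile is 3-interior.
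  Let $h$ be a polynomial on $H$ of degree at most 3
  with $h\ge0$ on $H\cap C$ and $\int h\dd\nu=0$.
  Choose an affine basis $v_0,\dots,v_n$ of $H$
  consisting of points of the support of $\nu$ with positive coordinates.
  At each $v_i$, the polynomial $h$ vanishes and has a local minimum on $H$.
  Write $h$ as a homogeneous cubic in the barycentric coordinates $s_0,\dots,s_n$.
  The coefficient of $s_i^3$ is $h(v_i)=0$.
  For $j\ne i$, the coefficient of $s_i^2s_j$ is then
  the derivative of $h$ at $v_i$ along $v_j-v_i$, which is also 0.
  So $h=\sum_{i<j<l}c_{ijl}s_is_js_l$.
  On the plane through $v_i,v_j,v_l$ this equals $c_{ijl}s_is_js_l$,
  which takes both signs near $v_i$ unless $c_{ijl}=0$.
  Hence $h=0$, as claimed.

  Suppose the order is at most 3.
  By Lemma~\ref{lem:dual}, each $f_y$ coincides on $H\cap C$ with a polynomial $g_y$.
  As $H\cap C$ has interior points in $H$,
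  \[
    u_x\,g_y=|u|\,u_{x,y}
  \]
  is an identity between polynomials on $H$, where $u_x$ is not the zero polynomial.
  Therefore, $g_y$ has degree at most 2.
  For each $\mu\sim_2\nu$ we now have $\int f_y\dd\mu=\int g_y\dd\nu=p_y(\nu)$,
  and so the order is 2.
  If $u_x$ is not constant on $H$, it is an irreducible polynomial of degree 1.
  It then divides either $|u|$ or every $u_{x,y}$, with constant quotients.
  In the first case $\pi$ is constant, and in the second $q$ is.

  (b)
  If $\pi$ takes the values $\pi_1,\dots,\pi_r$,
  use \eqref{eq:S} with $S(\pi):=\prod_i(1-\pi/\pi_i)^2$.
  If the support is an affine basis $v_0,\dots,v_n$ of $H$,
  each $\mu\sim_4\nu$ is concentrated on the zeros of $\sum_is_i^2(1-s_i)^2$ in $H$,
  i.e., on the points $v_i$; the first moments then give $\mu=\nu$.
  A generic profile of finite order would make $f_y$ a polynomial on $C$
  by Lemma~\ref{lem:dual},
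  but $f_y$ is discontinuous where $u_x=0<|u|$.

  (c)
  Order 2 is obtained from (b) with $r=1$,
  and order $\infty$ from Example~\ref{ex:uniform}.
  For $n\ge4$, let $\mathbf{X}=\{x,x'\}$ and $\mathbf{Y}=\{0,\dots,n\}$,
  and let $\nu$ be the distribution of
  \[
    u:=\frac1k\sum_{a\in\mathbf{A}}e_a+\frac{1}{2k}\sum_{i=1}^ns_i(e_{x,i}-e_{x',i}),
  \]
  where $(s_1,\dots,s_n)$ is uniform on $\{0,1\}^n$.
  The $s_i$ are affine coordinates on $H$.
  Each $\mu\sim_n\nu$ integrates $\sum_is_i^2(1-s_i)^2$ to zero
  and so is concentrated on the same $2^n$ points.
  On this set, the indicator of each point is a polynomial of degree $n$, whence $\mu=\nu$.

  On the other hand, put $\sigma:=s_1+\dots+s_n$
  and let $\mu$ have density $1+(-1)^\sigma$ with respect to $\nu$.
  Each monomial of degree less than $n$ omits some $s_i$, and so $\mu\sim_{n-1}\nu$.
  Since $f_0=2/(k+\sigma)$,
  \[
    \int f_0\dd\mu-\int f_0\dd\nu
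    =
    2\int_0^1\tau^{k-1}\left(\frac{1-\tau}{2}\right)^n\dd\tau
    >0.
  \]
  So the order is exactly $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strategy}]
  (a)
  The measure $\P_\nu$ can be realized as follows.
  Let $Z_n$ be IID and uniform.
  Independently for each $z$, draw $U^z$ from $\nu$
  and then an IID sequence $X^z_1,X^z_2,\dots$ from the $\mathbf{X}$-marginal of $U^z$.
  Give the treatment $X^z_i$ at the $i$th visit to $z$,
  and generate the labels in $z$ from the conditional probabilities of $U^z$.
  Given all $U^z$ and $X^z_i$, this is a $Y$-oblivious strategy with positive mechanisms.

  Fix $\eta\in(0,1)$, and define $\P'$ by making one change.
  In each stratum where none of $X^z_1,\dots,X^z_m$ is $x$,
  replace the distribution of $Y$ given $X=x$
  by a fixed positive distribution giving $y$ probability $1-\eta$.
  By the law of large numbers, $p_y$ converges in $\P'$-probability to
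  \[
    \int\bigl((1-(1-\pi)^m)q_y+(1-\pi)^m(1-\eta)\bigr)\dd\nu
    \ge
    \tilde B_{m,y}-\eta.
  \]

  Given $Z_1,\dots,Z_N$, the data in different strata are independent under both measures.
  In a stratum with at most $m$ visits, they have the same distribution under both.
  In a stratum with $m+1$ visits, the likelihood ratio of $\P'$ to $\P_\nu$
  is at most a constant $\Lambda\ge1$ independent of $N$,
  since each sequence in $\mathbf{A}^{m+1}$ has a fixed positive probability under $\P_\nu$.
  The expected number of strata with $m+1$ visits
  is at most $N^{m+1}/d^m=L_{m+1}^{m+1}=O(1)$.
  The probability that some stratum has more visits
  is at most $L_{m+1}^{m+1}N/d\to0$.
  So, for each $J\ge1$ and each event $E$ determined by the sample,
  \[
    \P'(E)\le\Lambda^J\,\P_\nu(E)+L_{m+1}^{m+1}\left(\frac1J+\frac Nd\right).
  \]
  If $F_y$ attains $c$, letting $N\to\infty$ and then $J\to\infty$
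  gives $\P'(F_y\le c+\eta)\to1$.
  Oblivious validity implies \eqref{eq:valid} under $\P'$,
  and so $\tilde B_{m,y}-\eta\le c+\eta$.

  (b)
  For $m=1$, take
  \[
    F_y:=\frac{\left|\{n\in[N]:X_n\ne x\text{ or }Y_n=y\}\right|+1}{N+1},
  \]
  which converges in $\P_\nu$-probability to $B_{1,y}=\tilde B_{1,y}$.
  To see its strong validity,
  draw at each step a label from $P(Y=\cdot\mid X=x,Z=Z_n)$,
  to be revealed only if $X_n=x$.
  The number $b$ of these labels equal to $y$ is binomial with parameters $N$ and $p_y$.
  We have $F_y\ge(b+1)/(N+1)$ and
  $\E\bigl(p_y(N+1)/(b+1)\bigr)=1-(1-p_y)^{N+1}$.

  For $m\ge2$, put $\delta:=(8m^2/L_m+2/d)^{1/4}$, and set $F_y:=1$ if $\delta>1/3$.
  Suppose $\delta\le1/3$, so that $L_m\ge m^2$.
  Let $n_z$ be the number of visits to $z$ and $T_z:=d^{m-1}(n_z)_m/(N)_m$.
  If $n_z\ge m$, let $W_z:=0$ when one of the first $m$ visits to $z$ has treatment $x$
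  and the earliest such visit has a label other than $y$;
  let $W_z:=1$ otherwise.
  (If $n_z<m$, then $T_z=0$ and $W_z$ is irrelevant.)
  Set
  \[
    F_y:=G+\delta,
    \qquad
    G:=
    \begin{cases}
      \sum_zT_zW_z+3m\sqrt\delta & \text{if $\sum_zT_z\le1+\delta$,}\\
      1 & \text{otherwise.}
    \end{cases}
  \]

  To prove strong validity, draw in advance an IID sequence of labels
  for each pair of a treatment and a stratum,
  and reveal its terms one by one as that pair occurs.
  This does not change the distribution of the data.
  Let $\xi_z$ indicate that the first label for $(x,z)$ is $y$.
  The $\xi_z$ are independent of each other and of $Z_1,\dots,Z_N$,
  and $T_zW_z\ge T_z\xi_z$ whatever the strategy.
  Put $\omega_z:=d\,P(Z=z)$ and $M:=\frac1d\sum_z\omega_z^m$,
  so that $1\le\frac1d\sum_z\omega_z^2\le M$.
  Consider the three differences
  \begin{equation}\label{eq:three}
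    \sum_zT_z-M,
    \qquad
    \sum_zT_z\xi_z-\frac1d\sum_z\omega_z^m\xi_z,
    \qquad
    \frac1d\sum_z\omega_z\xi_z-p_y.
  \end{equation}
  The first two have mean squares at most $2m^2M^2/L_m$.
  This is Lemma~\ref{lem:variance},
  applied once with constant $A_n$
  and once, conditionally on the $\xi_z$, with $A_n:=\xi_{Z_n}$.
  The third has mean 0 and variance at most $d^{-2}\sum_z\omega_z^2\le M^2/d$.
  By Chebyshev's inequality, with probability at least $1-\delta^2/2$
  all three are at most $\delta M$ in absolute value.

  Suppose that this happens and that $\sum_zT_z\le1+\delta$.
  Then $M\le(1+\delta)/(1-\delta)\le1+3\delta\le2$.
  Since $\omega-\omega^m\le m|1-\omega|$ for $\omega\ge0$
  and $\frac1d\sum_z|1-\omega_z|\le\sqrt{M-1}$,
  \[
    p_y
    \le
    \frac1d\sum_z\omega_z^m\xi_z+m\sqrt{3\delta}+2\delta
    \le
    \sum_zT_zW_z+m\sqrt{3\delta}+4\delta
    \le
    G.
  \]
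  Thus $\P(G<p_y)\le\delta^2/2$, and \eqref{eq:convert} gives strong validity.

  Under $\P_\nu$ we have $\omega_z=M=1$.
  Drawing in advance the first $m$ observations in each stratum defines $W_z$ for all $z$.
  These variables are IID with mean $\tilde B_{m,y}$
  and independent of $Z_1,\dots,Z_N$.
  So the bounds on \eqref{eq:three} hold
  with $W_z$ and $\tilde B_{m,y}$ in place of $\xi_z$ and $p_y$.
  They show that, with probability at least $1-\delta^2/2$,
  \begin{equation}\label{eq:final}
    F_y\le\tilde B_{m,y}+3\delta+3m\sqrt\delta.
  \end{equation}
  If $L_m\to\infty$, then $\delta\to0$.

  (c)
  The numbers $\tilde B_{m,y}$ exceed $p_y(\nu)$ and tend to it as $m\to\infty$.
  Necessity follows from (a), as in Corollary~\ref{cor:oracle}.
  For sufficiency, let $m\to\infty$ in \eqref{eq:final}
  so slowly that $m\sqrt\delta\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
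Milton Abramowitz and Irene A. Stegun, editors.
\emph{Handbook of Mathematical Functions}.
National Bureau of Standards, Washington, DC, 1964.

\bibitem{AOST}
Jayadev Acharya, Alon Orlitsky, Ananda Theertha Suresh, and Himanshu Tyagi.
Estimating R\'enyi entropy of discrete distributions.
\emph{IEEE Transactions on Information Theory}, 63:38--56, 2017.

\bibitem{CFHN}
Victor Chernozhukov, Iv\'an Fern\'andez-Val, Jinyong Hahn, and Whitney Newey.
Average and quantile effects in nonseparable panel models.
\emph{Econometrica}, 81:535--580, 2013.

\bibitem{LW}
Sokbae Lee and Martin Weidner.
Bounding treatment effects by pooling limited information across observations.
Technical Report arXiv:2111.05243, version of May 2026.

\bibitem{LB}
Yonghoon Lee and Rina Foygel Barber.
Distribution-free inference for regression: discrete, continuous, and in between.
In \emph{Advances in Neural Information Processing Systems 34}, 2021.

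\bibitem{Manski}
Charles F. Manski.
Nonparametric bounds on treatment effects.
\emph{American Economic Review}, 80(2):319--323, 1990.

\bibitem{Pearl}
Judea Pearl.
\emph{Causality: Models, Reasoning, and Inference}.
Cambridge University Press, Cambridge, second edition, 2009.

\bibitem{RRSS}
Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith.
Strong lower bounds for approximating distribution support size
and the distinct elements problem.
\emph{SIAM Journal on Computing}, 39:813--842, 2009.

\bibitem{Richter}
Hans Richter.
Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
\emph{Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik}, 3:147--162, 1957.

\bibitem{Tan}
Jiyuan Tan and Vasilis Syrgkanis.
CausalSmith: a formally grounded, self-improving agentic framework
for automated research in causal inference.
Technical Report arXiv:2607.22511, July 2026.

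\bibitem{Valiant}
Paul Valiant.
Testing symmetric properties of distributions.
\emph{SIAM Journal on Computing}, 40:1927--1968, 2011.

\bibitem{VS}
Robert A. Vandermeulen and Clayton D. Scott.
An operator theoretic approach to nonparametric mixture models.
\emph{Annals of Statistics}, 47:2704--2733, 2019.

\bibitem{VW:ci}
Vladimir Vovk and Ruodu Wang.
Confidence intervals for causal effects in sequential decision making.
Technical Report arXiv:2605.25687, May 2026.

\bibitem{VW:e}
Vladimir Vovk and Ruodu Wang.
Conformal e-prediction in the presence of confounding.
Technical Report arXiv:2603.11134, March 2026.

\bibitem{Zeng}
Zhenghao Zeng, Sivaraman Balakrishnan, Yanjun Han, and Edward H. Kennedy.
Causal inference with high-dimensional discrete covariates.
Technical Report arXiv:2405.00118, 2024.

\end{thebibliography}
\end{document}
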